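# Safe Controllability from the First Attack: A Short Proof of Necessity and Sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supervisor that communicates with its plant over a network may be defended by disabling all controllable events once an attack is certain. Carvalho, Wu, Kwong and Lafortune stated that this defense prevents damage exactly when the system is GF-safe controllable, and gave diagnoser and verifier tests for the property. We derive the characterization and the tests from one elementary lemma, for any finite closed-loop attack model whose attack-free behavior is safe. All of them reduce to asking whether a transition joins two explicit sets of states. Two corrections to the original statements are needed, as counterexamples show. The property must refer to the first attack in a string, since the printed version is sufficient but not necessary. The diagnoser test must also be adjusted when controllable events can be unobservable.

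*Key words:* Discrete event systems; Supervisory control; Safe controllability; Cyber-attacks.

## 1 Introduction

An attacker with access to the channels of a feedback loop can steer the plant into states that the supervisor was built to avoid. One response is to watch for an observation that no attack-free run could produce, and from then on to disable every controllable event. The question is whether this response always comes in time.

Carvalho et al. (2018), cited below as CWKL, study this question for actuator enablement (AE), sensor erasure (SE) and sensor insertion (SI) attacks. Their main result (Theorem 1, extended in Section 8.1) says that the defense succeeds if and only if the system has a property called *GF-safe controllability*, where GF abbreviates "general form". Their Propositions 1, 2 and 4 give tests for this property. They omit the proof of the theorem. They justify the diagnoser and verifier tests by two separate case analyses against the quantified definition, with the converse directions only outlined.

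Safe controllability comes from the fault-tolerant control scheme of Paoli et al. (2011) and is related to the disable languages of Thorsley and Teneketzis (2006). Later papers develop more selective defenses (Wang et al., 2020; Lima et al., 2022), or assume the property and study recovery (Oliveira et al., 2025). We know of no later proof of the CWKL theorem. Our ingredients are classical. Diagnosers are due to Sampath et al. (1995), and verifiers to Jiang et al. (2001) and Yoo and Lafortune (2002), with the variant used here due to Moreira et al. (2011). Backward search along uncontrollable events is standard in supervisor synthesis (Cassandras and Lafortune, 2008). Our lemma is in the spirit of the formula of Lafortune and Chen (1990) for the infimal closed controllable superlanguage.

The contribution of this paper is a single short argument for all of these results. A nonempty run survives the defense exactly when it consists of *an undetected string, one arbitrary event, and an uncontrollable string*. The theorem follows in two steps, for all attack types at once. The diagnoser and the verifier become two ways of computing the same set of states. First-entered certain states, the completed verifier and its further product with the system are no longer needed, although we also recover the tests that use them.

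The statements of CWKL cannot all be proved as printed. Their definition imposes a condition after *every* attack occurrence, which makes the necessity half of their theorem false (Example 1). We impose it after the *first* occurrence and prove both halves without further hypotheses. We also characterize the printed property exactly (Proposition 3). Separately, their diagnoser test can reject a safe system that has unobservable controllable events (Example 2), and we give a version that is exact in that case too.

Sections 2 and 3 describe the attacks and the model. Section 4 proves the theorem and presents the tests. Section 5 gives an illustration and Section 6 concludes. The appendices treat the original forms of the tests and of the definition; the theorem does not depend on them.

## 2 Types of attacks

Let $G$ be a finite plant with a set of unsafe states. Let $H$ be a finite realization of a supervisor that keeps $G$ out of those states when there is no attack. CWKL describe the attacked loop by an automaton $G_M$ that tracks both $H$ and $G$ and has additional *attack events*. For a vulnerable event $\sigma$, these are as follows.

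- **AE.** Event $\sigma^a$ makes $G$ execute $\sigma$ where $H$ disables it. It is uncontrollable, and is observable exactly when $\sigma$ is.
- **SE.** Event $\sigma^a$ makes $G$ execute a permitted $\sigma$ without moving $H$. It is unobservable, and is controllable exactly when $\sigma$ is.
- **SI.** Event $\sigma^i$, available where $H$ expects $\sigma$, is followed by a fictitious $\sigma$ that moves only $H$. It is unobservable and uncontrollable.

In each model, an uncontrollable plant event that $H$ does not expect may occur and leaves $H$ in place. This cannot happen before an attack, because a supervisor never disables a feasible uncontrollable event. Hence the attack-free strings of $G_M$ are those of the nominal loop, and they are safe. This is the only feature of the three models that our proofs use.

## 3 Mathematical framework

Let $G_M=(X,\Sigma,f,x_0)$ be any deterministic finite automaton, with partial transition function $f$ and generated language $L$. For $w\in L$ write $x(w)=f(x_0,w)$. Fix sets $\Sigma_o,\Sigma_c,\Sigma_f\subseteq\Sigma$ of observable, controllable and attack events, with no relation assumed among them. Put $\Sigma_{uc}=\Sigma\setminus\Sigma_c$, and let $P:\Sigma^*\to\Sigma_o^*$ erase the unobservable events.

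Let $X_f\subseteq X$ be the set of unsafe states. A string $w\in L$ is *unsafe* if $x(w)\in X_f$, and *first-unsafe* if in addition none of its proper prefixes is unsafe. The attack-free language is $L_0=L\cap(\Sigma\setminus\Sigma_f)^*$. Throughout, as in CWKL, we assume:

**(A)** No string of $L_0$ is unsafe.

In particular, every unsafe string contains an attack event and is nonempty.

## 4 Detection and mitigation of attacks

### 4.1 Detection and mitigation strategy

The set of *undetected* strings is
$$U=\{w\in L: P(w)\in P(L_0)\}.$$
The other strings of $L$ are *detected*. We have $\varepsilon\in L_0\subseteq U$. Since $L$ and $P(L_0)$ are prefix-closed, so is $U$. Thus a detection is never withdrawn.

The defense forbids controllable events after detection. The language of the defended system is therefore the prefix-closed set
$$L_D=\{\sigma_1\cdots\sigma_n\in L:\ \sigma_1\cdots\sigma_{i-1}\in U\text{ whenever }\sigma_i\in\Sigma_c\}.$$

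**Lemma 1.** *For a nonempty $w\in L$, the following are equivalent:*

1. *$w\in L_D$;*
2. *there is no factorization $w=rt$ in which $r$ is detected and $t$ contains a controllable event;*
3. *$w\in U\,\Sigma\,\Sigma_{uc}^*$.*

*Proof.* Write $w=\sigma_1\cdots\sigma_n$, and let $\sigma_1\cdots\sigma_k$ be its longest proper prefix in $U$. As $U$ is prefix-closed, a proper prefix of $w$ lies in $U$ exactly when its length is at most $k$. Each of the three statements therefore says that $\sigma_i\in\Sigma_{uc}$ for all $i\ge k+2$. ∎

### 4.2 GF-safe controllability

**Definition 1.** $L$ is *GF-safe controllable* if, for every first-unsafe string $st$ in which $s$ ends at the first attack event, there is a factorization $t=t_1t_2$ such that $st_1$ is detected and $t_2$ contains a controllable event.

For the models of Section 2, this gives AE-, SE- and SI-safe controllability. Definitions 1 and 3 of CWKL let $s$ end at any attack event, and we call that the *every-occurrence version*. In both versions, attack events and controllable events are those of $G_M$, as in Algorithm 6 of CWKL.

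Define two sets of states:
$$R=\{x(u):u\in U\},\qquad W=\{x\in X: f(x,v)\in X_f\text{ for some }v\in\Sigma_{uc}^*\}.$$
The states in $R$ can be reached without detection. From the states in $W$, disabling events cannot rule out damage.

**Theorem 1.** *Under (A), the following are equivalent:*

- *(a) the defended system cannot reach an unsafe state, that is, $L_D$ contains no unsafe string;*
- *(b) $L$ is GF-safe controllable in the sense of Definition 1;*
- *(c) no transition of $G_M$ leads from $R$ to $W$.*

*Proof.* (a)⇔(b). Since $L_D$ is prefix-closed, (a) says that every first-unsafe string lies outside $L_D$. Let $w$ be first-unsafe. By (A), we can write $w=st$ with $s$ ending at the first attack event. The proper prefixes of $s$ lie in $L_0\subseteq U$, so every detected prefix of $w$ has the form $st_1$. What Definition 1 requires of $w$ is thus the negation of statement 2 of Lemma 1, which is $w\notin L_D$.

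(a)⇔(c). By the definitions of $R$ and $W$, a transition from $R$ to $W$ exists exactly when some unsafe string has the form $u\sigma v$ with $u\in U$, $\sigma\in\Sigma$ and $v\in\Sigma_{uc}^*$. By statement 3 of Lemma 1, these are exactly the unsafe strings of $L_D$. ∎

Condition (c) gives the following test.

**Algorithm 1** (GF-safe controllability test).

1. Compute $R$ from a diagnoser (Section 4.3) or a verifier (Section 4.4).
2. Compute $W$ by backward search from $X_f$ along uncontrollable transitions.
3. Return *true* exactly when no transition leads from $R$ to $W$.

### 4.3 Test using a diagnoser

Give $w\in L$ the label $\ell(w)=N$ if $w\in L_0$, and $\ell(w)=Y$ otherwise. The diagnoser is the observer of $G_M$ with these labels attached (Cassandras and Lafortune, 2008). Its state after an observation $y\in P(L)$ is
$$q(y)=\{(x(w),\ell(w)): w\in L,\ P(w)=y\}.$$
A diagnoser state is *certain* if all its labels are $Y$, and *uncertain* if both labels occur. By the definition of $U$,
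$$q(P(w))\text{ is certain}\iff w\notin U. \tag{1}$$
Hence **$R$ is the set of states of $G_M$ that occur in non-certain diagnoser states.** This completes the diagnoser version of Algorithm 1.

To relate it to the CWKL test, consider the diagnoser transitions $q\xrightarrow{\sigma}q'$ with $q$ non-certain and $q'$ certain. Let $X_e$ collect, over these transitions, the defined states $f(x,\sigma)$ with $x$ occurring in $q$. (Under full observation these correspond to the detection states of Oliveira et al., 2025.) Let $X_{FC}$ collect the states occurring in the targets $q'$, which are the *first-entered certain states*.

CWKL reject a system under any of three conditions. The first is (D1) below. The other two together say that $X_{FC}\cap W\ne\emptyset$.

**Proposition 1.** *Under (A), $L$ fails Definition 1 if and only if at least one of the following holds:*

- *(D1) an uncertain diagnoser state contains some $(x,Y)$ with $x\in X_f$;*
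- *(D2) $X_e\cap W\neq\emptyset$.*

*The CWKL test, which uses $X_{FC}$ in place of $X_e$, accepts only languages that satisfy Definition 1. It is exact if $\Sigma_c\subseteq\Sigma_o$.*

The proof is in Appendix A.

### 4.4 Test using a verifier

A verifier runs two copies of $G_M$, the first restricted to non-attack events. The copies move together on all observable events and separately on unobservable ones. In particular, an observable attack event is never possible in the verifier.

Every run spells a pair $(\omega,w)\in L_0\times L$ with $P(\omega)=P(w)$. Conversely, any such pair is spelled by a run: interleave the unobservable segments between the common observable events. Hence **$R$ is the set of second components of the reachable verifier states.** This completes the verifier version of Algorithm 1, which takes $O(|X|^2|\Sigma|)$ time.

The CWKL test uses the following longer construction.

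1. Let $G_F$ be the labeled copy of $G_M$, restricted to the states from which label $Y$ is reachable. It generates the prefixes of the strings in $L\setminus L_0$.
2. Let $G_V$ be the verifier with $G_F$ as second copy and with the unobservable events of the first copy renamed.
3. Add a state $A$ with self-loops on $\Sigma_{uc}$. From each state of $G_V$, send every observable event undefined there to $A$.
4. Let $G_T$ be the parallel composition of the result with $G_F$.

**Proposition 2.** *Under (A), $L$ fails Definition 1 if and only if at least one of the following holds:*

- *(V1) a reachable state of $G_V$ has second component $(x,Y)$ with $x\in X_f$;*
- *(V2) $G_T$ has a reachable state $(A,(x,Y))$ with $x\in X_f$.*

The proof is in Appendix B.

### 4.5 Discussion

The printed definition differs from Definition 1 by one extra requirement, which does not involve detection.

**Proposition 3.** *Under (A), the every-occurrence version holds if and only if Definition 1 holds and no first-unsafe string lies in $\Sigma^*\Sigma_f\Sigma_{uc}^*$.*

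The proof is in Appendix C. Together with Theorem 1, this proves the sufficiency half of the CWKL theorem for the printed definition too.

The next two examples show that both corrections are needed. They use the plant
$$4\xleftarrow{\ c\ }0\xrightarrow{\ b\ }1\xrightarrow{\ c\ }2\xrightarrow{\ b\ }3$$
with initial state $0$. Both events are controllable, and $b$ is observable and vulnerable to AE-attacks. The supervisor always enables $c$ and disables $b$. Then $G_M$ is the same graph with $b^a$ in place of $b$. Whether or not $c$ is observable, $U=\{\varepsilon,c\}$ and $L_D=\{\varepsilon,c,b^a\}$.

**Example 1.** Let $c$ be observable and $X_f=\{3\}$. The defended system is safe, and by Propositions 1 and 2 both CWKL tests accept it. Yet the every-occurrence version fails for $s=b^acb^a$ and $t=\varepsilon$. So that version is not necessary for safety, and it is not the property that the tests decide.

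**Example 2.** Let $c$ be unobservable and $X_f=\{2\}$. The only unsafe string is $b^ac$, and $b^a$ is detected, so both versions of the definition hold. The CWKL diagnoser test nevertheless rejects, because $\{(1,Y),(2,Y)\}$ is a first-entered certain state. This state includes the effect of an unobservable $c$ that the defense has already disabled. In contrast, $X_e=\{1\}$ is disjoint from $W=\{2\}$.

**Remark 1.** Theorem 1 concerns the attacks represented in $G_M$. The AE model of CWKL offers $\sigma^a$ only where the nominal supervisor disables $\sigma$, and treats $\sigma$ itself as controllable. To let the attacker also override the additional disablements made after detection, remove the vulnerable events from $\Sigma_c$. This agrees with the description of the property by Oliveira et al. (2025). Our proofs apply unchanged, since $\Sigma_c$ is arbitrary.

## 5 Traffic control system example

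In the example of CWKL, vehicles $a$ and $b$ travel along a one-way road and must never share a section. Events $a_i$ and $b_i$ denote entry into section $i$. Events $a_2$ and $b_2$ are unobservable and vulnerable to AE-attacks, and $b_3$ is uncontrollable.

Under their supervisor, the string $u=a_1a_2a_3b_1b_2^a$ has the same observation as the attack-free string $a_1a_2a_3b_1$. So $x(u)\in R$. Event $b_3$ then puts both vehicles in section 3, which is a state of $X_f\subseteq W$. By Theorem 1(c), this one transition confirms their conclusion that the defense fails.

## 6 Conclusion

The nonempty strings that survive the defense are those of $L\cap U\Sigma\Sigma_{uc}^*$. When attack-free behavior is safe, this description shows that GF-safe controllability, taken from the first attack, is necessary and sufficient for preventing damage. It also yields one test that can be run on either a diagnoser or a verifier. The argument does not depend on the attack type, so it covers any finite model of combined attacks that satisfies (A). Blocking and more selective defenses are not addressed.

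## Appendix A. Proof of Proposition 1

By Theorem 1, Definition 1 fails exactly when $L_D$ contains an unsafe string $w$. Cutting $w$ after its longest undetected prefix shows that $w\in L_D$ exactly when
$$w\in U,\qquad\text{or}\qquad w=u\sigma v\ \text{ with } u\in U,\ u\sigma\notin U,\ v\in\Sigma_{uc}^*. \tag{2}$$
In the second case $\sigma$ is observable, since $P(u\sigma)\ne P(u)$.

Unsafe strings have label $Y$ by (A). So, by (1), an unsafe string of the first kind exists exactly when (D1) holds. Also by (1),
$$X_e=\{x(u\sigma):u\in U,\ \sigma\in\Sigma_o,\ u\sigma\in L\setminus U\},$$
so an unsafe string of the second kind exists exactly when (D2) holds.

By the observer construction, $X_{FC}$ consists of the states reachable from $X_e$ by unobservable strings. Thus $X_e\subseteq X_{FC}$, and the CWKL test rejects whenever (D1) or (D2) holds. If $\Sigma_c\subseteq\Sigma_o$, unobservable strings are uncontrollable, so $X_{FC}$ meets $W$ only if $X_e$ does. ∎

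## Appendix B. Proof of Proposition 2

Every string read by the second copy in $G_V$ lies in $U$. So (V1) gives an unsafe string in $U\subseteq L_D$. A run establishing (V2), with its renamed events deleted, is an unsafe string $u\sigma v$, where $u$ is read in $G_V$, the event $\sigma$ enters $A$, and $v\in\Sigma_{uc}^*$. This string is in $L_D$ by Lemma 1. In either case Definition 1 fails, by Theorem 1.

Conversely, if Definition 1 fails, take an unsafe $w$ as in (2). By (A), it is generated by $G_F$ and has label $Y$. If $w\in U$, then (V1) holds. Otherwise choose $\omega\in L_0$ with $P(\omega)=P(u)$, and run $G_V$ on $(\omega,u)$. Since $u\sigma\notin U$, we have $\omega\sigma\notin L_0$, so the observable event $\sigma$ is undefined at the state reached. The corresponding run of $G_T$ therefore enters $A$ on $\sigma$ and then follows $v$, which gives (V2). ∎

## Appendix C. Proof of Proposition 3

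The every-occurrence version includes the requirement of Definition 1. It also excludes a first-unsafe string $st$ with $s\in\Sigma^*\Sigma_f$ and $t\in\Sigma_{uc}^*$, because no suffix of such a $t$ contains a controllable event.

Conversely, assume both conditions, and let $st$ be first-unsafe with $s$ ending at any attack event. Then $t$ contains a controllable event. Write $t=t_1t_2$, where $t_2$ begins with the last one. By Definition 1, some detected prefix of $st$ has a controllable event after it. That prefix is a prefix of $st_1$, so $st_1$ is detected, as required. ∎
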